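\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PN}{\mathcal{P}_N}
\newcommand{\Po}{\mathcal{P}_N^{\circ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Uniqueness criterion and rigidity of non-local congestion for mean field games on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which congestion costs give a mean field game on a strongly connected graph at most one positive solution, whatever the horizon and the monotone, possibly time-dependent, payoffs. We assume that resting is free, that the marginal cost of jumping vanishes at rate zero, and that the Hamiltonian and the optimal rates are locally Lipschitz. We obtain a necessary and sufficient condition: the Lasry--Lions inequality must hold on the pairs of states whose duality product is zero. For costs that add over edges and at least four nodes, the cost of an edge may then depend only on the masses at its two ends, and the Hamiltonian must be affine in the target mass. Even this dependence is impossible if the graph is undirected and not complete, or if the Hamiltonian and the rates are continuous up to empty nodes. It is possible on complete graphs. For quadratic costs with positive mobility $1-\alpha\log\mu_i-\beta\mu_j$ from $i$ to $j$ ($\alpha>0$, $\beta\ge0$) and at least three nodes, uniqueness holds for all monotone payoffs exactly when $\beta\le\min\{\alpha,\alpha(2-\alpha)\}$.
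\end{abstract}

\section*{Introduction}

Mean field games, due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe the equilibria of a large population through a backward Hamilton--Jacobi equation coupled with a forward transport equation. When the cost of moving does not depend on the population, aversion to crowds in the payoffs is enough for uniqueness on every horizon (see \cite{GMS} for finite state spaces). When it does, one speaks of congestion, and something more has to be asked of the Hamiltonian. Three lines of work bear on this issue.

The first concerns continuous state spaces. Lions \cite{Lions} gave a sufficient matrix inequality for local congestion, which reads $0\le\alpha\le 2$ for the Hamiltonian $|p|^2/(2m^\alpha)$. Achdou and Porretta \cite{AP} developed the corresponding theory of weak solutions. Sufficient conditions of other kinds appear in \cite{GMMZ,GM}.

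The second concerns graphs. Gu\'eant \cite{G} pointed out that the cost of a jump may naturally involve the mass at its target as well as at its source. He proved existence for very general costs, and uniqueness under a block matrix inequality that extends the one of Lions. Monotonicity of the whole system is also the basic assumption in the finite state theory of \cite{BLL,Ber}. More recently, Gangbo, Munoz, Wu and Zhang \cite{GMWZ} treated systems with noise and with mobilities depending on both ends of an edge, obtaining uniqueness when the system is monotone. Cecchin, Di Persio and Fraccarolo \cite{CDF} treated imposed jump rates that depend on the population. They need a running cost whose strong monotonicity dominates a quantity involving these rates and the gradient of the value function.

The third consists of examples with several equilibria, such as those of \cite{BF,CDFP}, where the payoffs reward imitation.

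The uniqueness conditions just listed are sufficient ones, and they leave open the fate of the example that motivates \cite{G}. Indeed, when resting is free, the matrix inequality of \cite{G} rules out every dependence on the target as soon as there are three nodes (Remark \ref{rem:local}). We ask whether this is a limitation of the proof or a property of the game: \emph{can the cost of a jump depend on the crowd at its destination, or anywhere else than at its origin, while monotone payoffs still guarantee uniqueness?}

We answer under the assumptions (H1)--(H2) of Section 1, for solutions with positive masses and running payoffs that may depend on time. Theorem \ref{thm:criterion} characterizes the Hamiltonians for which uniqueness holds for all monotone data: the quadratic form of \cite{G} has to be nonnegative on a certain cone. For costs that add over edges, Theorem \ref{thm:rigidity} shows that this leaves very little room for non-local congestion. If moreover there are at least three nodes and the Hamiltonian is as smooth as in \cite{G}, we obtain a converse to Gu\'eant's uniqueness theorem (Corollary \ref{cor:converse}). There is nevertheless an exception. On complete graphs, quadratic costs whose mobility is singular at an empty source tolerate an affine dependence on the target, although the Hamiltonian is then not monotone. Theorem \ref{thm:complete} gives a range of parameters that does not depend on the number of nodes. For the logarithmic mobility, this range is optimal on every complete graph with at least three nodes.

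The duality computation that we start from is that of \cite{LL,Lions,G}. Requiring a quadratic form to increase only where it vanishes is a classical idea in the study of invariant cones; compare the $\mathcal J$-separated and $\mathcal J$-monotone systems of Wojtkowski \cite{W}. To our knowledge, the necessity of such a condition for uniqueness of equilibria and its consequences for congestion are new.

Section 1 sets up the game. Section 2 proves the criterion, Section 3 derives the rigidity result, and Section 4 deals with complete graphs.

\section{Mean field games on graphs}

\subsection{Notations}

Let $\cG$ be a strongly connected directed graph without loops on the nodes $1,\dots,N$, with $N\ge2$. The out-neighbours of $i$ form a set $\cV(i)$ with $d_i$ elements. The graph is complete if all $N(N-1)$ edges are present. We write $\PN$ for the simplex of probability vectors, $\Po$ for those with positive entries, $\R^N_0$ for the vectors with zero sum, and $(e_i)$ for the canonical basis. For $\xi\in\R^N_0$, $\partial_\xi$ is the derivative with respect to $\mu$ in the direction $\xi$.

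When the population is distributed according to $\mu$, a player at $i$ selects jump rates $\lambda\in\R_+^{d_i}$ and pays $\cL(i,\lambda,\mu)$ per unit of time. The Hamiltonian
\[
\cH(i,p,\mu)=\sup_{\lambda\in\R_+^{d_i}}\ \lambda\cdot p-\cL(i,\lambda,\mu)
\]
is convex in $p$. The following assumptions are in force throughout the paper.
\begin{itemize}
\item[(H1)] $\cH(i,\cdot,\mu)$ is $C^1$, and $\cH(i,\cdot,\cdot)$ and $\nabla_p\cH(i,\cdot,\cdot)$ are locally Lipschitz on $\R^{d_i}\times\Po$.
\item[(H2)] $\cH(i,p,\mu)=0$ if all the entries of $p$ are nonpositive, and $\cH(i,p,\mu)>0$ otherwise.
\end{itemize}
Assumption (H2) holds when $\cL\ge0$, $\cL(i,0,\mu)=0$ and $\cL(i,\lambda,\mu)=o(|\lambda|)$ as $\lambda\to0$. It excludes tolls and imposed jumps. Nothing is assumed near the boundary of the simplex. The model case is
\[
\cH(i,p,\mu)=\frac1\gamma\sum_{j\in\cV(i)}\theta_{ij}(\mu)\,(p_j^+)^\gamma,\qquad \gamma\ge2,
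\]
with positive, locally Lipschitz \emph{mobilities} $\theta_{ij}$. For $\gamma=2$ the cost is $\sum_j\lambda_j^2/(2\theta_{ij}(\mu))$.

We say that congestion is \emph{local at $i$} if $\cH(i,p,\mu)$ depends on $\mu\in\Po$ only through $\mu_i$.

\begin{Remark}\label{rem:local}
The upper left block of the matrix inequality in \cite[Theorem 2]{G} requires $\sum_i\xi_i\,\partial_\xi\cH(i,q_i,\mu)\le0$ for all $q_1,\dots,q_N$ and $\xi$. Taking $q_j=0$ for $j\ne i$ and using (H2), we get $\xi_i\,\partial_\xi\cH(i,q_i,\mu)\le0$ for all $\xi\in\R^N_0$. The linear form $\xi\mapsto\partial_\xi\cH(i,q_i,\mu)$ must then vanish on $\{\xi_i=0\}$, so congestion is local at every node.
\end{Remark}

\subsection{Mean field game equations}

For $z=(u,\mu)\in\R^N\times\Po$, set
\[
h_i(z)=\cH\big(i,(u_j-u_i)_{j\in\cV(i)},\mu\big),\qquad
\cK(z)=\sum_i\mu_ih_i(z),\qquad b(z)=\nabla_u\cK(z)\in\R^N_0 .
\]
Thus $b_i$ is the flow into $i$ minus the flow out of $i$ under the optimal rates $\nabla_p\cH$. These functions are unchanged when a constant vector is added to $u$. By (H2), $h$ and $b$ vanish at $u=0$. A non-constant $u$ increases along some edge, because $\cG$ is strongly connected. Together with the convexity of $\cK$ in $u$, this gives
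\begin{equation}\label{eq:pos}
\ip{u}{b(u,\mu)}\ge\cK(u,\mu)>0\qquad\text{for non-constant }u .
\end{equation}

\begin{Definition}[Solutions]
Given $T>0$, $m^0\in\Po$ and continuous payoffs $f:[0,T]\times\PN\to\R^N$ and $g:\PN\to\R^N$, a solution of the $\cG$-MFG equations is a $C^1$ map $(u,m):[0,T]\to\R^N\times\Po$ such that
\begin{equation}\label{eq:mfg}
\dot u+h(u,m)+f(t,m)=0,\qquad \dot m=b(u,m),
\end{equation}
with $m(0)=m^0$ and $u(T)=g(m(T))$.
\end{Definition}

\begin{Definition}[Uniqueness property]
The data $(T,m^0,f,g)$ are monotone if, for all $t$ and all $\mu\ne\nu$,
\[
\ip{f(t,\mu)-f(t,\nu)}{\mu-\nu}<0,\qquad \ip{g(\mu)-g(\nu)}{\mu-\nu}\le0 .
\]
The Hamiltonian has property \emph{(U)} if there is at most one solution for all monotone data.
\end{Definition}

\begin{Remark}
These are the equations of \cite{G}, with the time dependence allowed in Remark 1 of that paper. Our constructions of multiple solutions use this dependence, and we do not claim that our conditions remain necessary if only time-independent payoffs are admitted. If $\nabla_p\cH$ is continuous up to the boundary of the simplex, as in \cite{G}, then $\dot m_i\ge-Cm_i$, and the positivity of $m$ follows from that of $m^0$.
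\end{Remark}

For two states $z=(u,\mu)$ and $\tilde z=(\tilde u,\tilde\mu)$, define
\[
E(z,\tilde z)=\ip{u-\tilde u}{\mu-\tilde\mu},\qquad
\Gamma(z,\tilde z)=\ip{u-\tilde u}{b(z)-b(\tilde z)}-\ip{\mu-\tilde\mu}{h(z)-h(\tilde z)} .
\]
Along two solutions of \eqref{eq:mfg} we have the Lasry--Lions identity
\begin{equation}\label{eq:LL}
\dot E=\Gamma-\ip{f(t,m)-f(t,\tilde m)}{m-\tilde m}.
\end{equation}
The Hamiltonian is monotone, in the usual sense, if $\Gamma\ge0$ everywhere. We consider the weaker condition
\begin{equation}\label{eq:C}
\Gamma(z,\tilde z)\ge0\quad\text{whenever}\quad E(z,\tilde z)=0 .\tag{C}
\end{equation}

It has an infinitesimal form. For $\phi\in\R^N$ and $\xi\in\R^N_0$, let $z_s=z+s(\phi,\xi)$ and $F(s)=\ip{\phi}{b(z_s)}-\ip{\xi}{h(z_s)}$, and put $M(z;\phi,\xi)=F'(0)$ when this derivative exists. The function $F$ is locally Lipschitz, and
\begin{equation}\label{eq:segment}
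E(z_s,z)=s^2\ip{\phi}{\xi},\qquad \Gamma(z_s,z)=s\big(F(s)-F(0)\big)=s\int_0^sM(z_{s'};\phi,\xi)\,ds' .
\end{equation}
Hence \eqref{eq:C} holds if and only if $M(z;\phi,\xi)\ge0$ whenever it is defined and $\ip{\phi}{\xi}=0$. For smooth Hamiltonians, $M$ is the quadratic form of the matrix of \cite{G}, evaluated on $\xi$ and on the differences of $\phi$ along the edges.

\section{Uniqueness criterion}

To prove that \eqref{eq:C} is necessary, we choose two trajectories first and fit the payoffs to them afterwards. The next lemma says when this is possible. A piecewise $C^1$ function may jump at finitely many break points in $(0,T)$, and each of its pieces is $C^1$ up to its ends.

\begin{Lemma}[Fitting the payoffs]\label{lem:fit}
Let $u,\tilde u:[0,T]\to\R^N$ be piecewise $C^1$. Let $m,\tilde m:[0,T]\to\Po$ be continuous, with $m(0)=\tilde m(0)$, and with $\dot m=b(u,m)$ and $\dot{\tilde m}=b(\tilde u,\tilde m)$ on each piece. Set
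\[
x=m-\tilde m,\qquad w=\dot u+h(u,m)-\dot{\tilde u}-h(\tilde u,\tilde m),
\]
so that $\ip{x}{w}=\dot E-\Gamma$. Assume that:
\begin{itemize}
\item[(a)] $w=x$ near $t=0$;
\item[(b)] $\ip{x}{w}>0$ on $(0,T]$, including both one-sided limits at the break points;
\item[(c)] $E$ has a positive jump at each break point;
\item[(d)] $E(T)<0$.
\end{itemize}
Then there are monotone data with two distinct solutions, for which $g$ and each $f(t,\cdot)$ are gradients of strictly concave quadratic polynomials.
\end{Lemma}

\begin{proof}
We first remove the break points. At such a point $t_0$, let $u^-$ and $u^+$ be $C^1$ extensions of the left and right pieces of $u$. On $[t_0,t_0+1/n]$ replace $u$ by
\[
(1-\chi(s))\,u^-(t)+\chi(s)\,u^+(t),\qquad s=n(t-t_0),\quad \chi(s)=3s^2-2s^3,
\]
and treat $\tilde u$ in the same way. The new functions are $C^1$ and uniformly bounded, and they differ from the old ones on a set of measure $O(1/n)$. By Gronwall's lemma, the corresponding solutions of the transport equations exist on $[0,T]$ for large $n$ and converge uniformly to $m$ and $\tilde m$. Nothing changes before the first break point. For large $n$, (a) and (d) therefore persist, and so does (b) outside the transition intervals.

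On a transition interval, the new value of $\ip{x}{w}$ is
\[
n\chi'(s)\,(J+o(1))+G(s)+o(1),
\]
uniformly in $s\in[0,1]$. Here $J>0$ is the jump of $E$, and $G$ is a continuous function whose values at $0$ and $1$ are the one-sided limits in (b). Near $s=0$ and $s=1$ the function $G$ is bounded below by a positive constant, and elsewhere $n\chi'$ tends uniformly to $+\infty$. So (b) holds on $(0,T]$ for large $n$, and we may assume that there are no break points.

When $\ip{x}{w}>0$, the matrix
\[
S[x,w]=I-\frac{xx^{\top}}{|x|^2}+\frac{ww^{\top}}{\ip{x}{w}}
\]
(the BFGS update of the identity) is symmetric positive definite and maps $x$ to $w$. Also $S[x,x]=I$. By (a) and (b), $S(t)=S[x(t),w(t)]$ extends continuously to $[0,T]$ with $S(0)=I$. Using (d) for the second formula, define
\begin{align*}
f(t,\mu)&=-\dot{\tilde u}(t)-h(\tilde u(t),\tilde m(t))-S(t)\,(\mu-\tilde m(t)),\\
g(\mu)&=\tilde u(T)-S[x(T),\tilde u(T)-u(T)]\,(\mu-\tilde m(T)).
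\end{align*}
Both $(u,m)$ and $(\tilde u,\tilde m)$ are solutions for these payoffs, and $x(T)\neq0$.
\end{proof}

\begin{Theorem}[Criterion]\label{thm:criterion}
On a strongly connected graph and under (H1)--(H2), property (U) is equivalent to \eqref{eq:C}. When \eqref{eq:C} fails, uniqueness fails for data in which $g$ and each $f(t,\cdot)$ are gradients of strictly concave quadratic polynomials.
\end{Theorem}

\begin{proof}
\emph{Sufficiency.} Assume \eqref{eq:C}. We claim that, for $z$ and $\tilde z$ in a given compact subset of $\R^N\times\Po$,
\begin{equation}\label{eq:quasi}
\Gamma(z,\tilde z)\ge-C\,|E(z,\tilde z)| .
\end{equation}
We may assume that $u,\tilde u\in\R^N_0$, and that $\phi=u-\tilde u$ and $\xi=\mu-\tilde\mu$ are not zero. For a small constant $c>0$, put
\[
z'=\Big(u,\ \mu-\frac{E\,\phi}{|\phi|^2}\Big)\ \text{ if }|\xi|\le c|\phi|,\qquad
z'=\Big(u-\frac{E\,\xi}{|\xi|^2},\ \mu\Big)\ \text{ otherwise.}
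\]
In the first case $\mu$ moves by at most $c|\phi|$, and in the second $u$ moves by at most $|\phi|$. If $c$ is small enough, $z'$ thus stays in a fixed compact subset of $\R^N\times\Po$. In both cases
\[
E(z',\tilde z)=0,\qquad |z'-\tilde z|\le|z-\tilde z|,\qquad |z-z'|\,|z-\tilde z|\le C|E| .
\]
As $b$ and $h$ are Lipschitz on compact sets, $|\Gamma(z,\tilde z)-\Gamma(z',\tilde z)|\le C|z-z'|\,|z-\tilde z|$. Since $\Gamma(z',\tilde z)\ge0$, the claim follows.

For two solutions with the same monotone data, \eqref{eq:LL} and \eqref{eq:quasi} give $\dot E\ge-C|E|+\rho$, where $\rho$ is continuous, nonnegative, and positive wherever $m\ne\tilde m$. From $E(0)=0$ and Gronwall's lemma we get $E\ge0$, and then
\[
\int_0^Te^{Ct}\rho(t)\,dt\le e^{CT}E(T)\le0 .
\]
Hence $m=\tilde m$, and $u=\tilde u$ by the Cauchy--Lipschitz theorem.

\medskip
\emph{Necessity.} Let $z^*=(u^*,\mu^*)$ and $\tilde z^*=(\tilde u^*,m^0)$ satisfy $E=0$ and $\Gamma<0$. The convexity of $\cK$ in $u$ shows that $\xi=\mu^*-m^0\ne0$. We build trajectories as in Lemma \ref{lem:fit}, in three pieces. The first two carry one population from $m^0$ to a point near $\mu^*$, so slowly that $E$ stays small, while the other population rests at $m^0$. The last one uses $\Gamma<0$ to make $E$ negative. We construct them in reverse order.

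\smallskip
\emph{Last piece.} Choose $\kappa>0$ with $\Gamma(z^*,\tilde z^*)+\kappa|\xi|^2<0$, and solve \eqref{eq:mfg} forward in time with $f=-\kappa\mu$, starting from $z^*$ and from $\tilde z^*$. Then $w=\kappa x$, and initially $E=0$ and $\dot E<0$. On a short enough interval, $x$ does not vanish and the final value of $E$ is negative. This remains true if $z^*$ is replaced by any $z$ in a neighbourhood $\mathcal O$ of $z^*$. Taking $u^\sharp=u^*+s\xi$ with $s>0$ small, we find $r>0$ and $E_0>0$ such that
\begin{equation}\label{eq:landing}
\mu\in\Po,\ |\mu-\mu^*|\le r\quad\Longrightarrow\quad (u^\sharp,\mu)\in\mathcal O\ \text{ and }\ E\big((u^\sharp,\mu),\tilde z^*\big)>E_0 .
\end{equation}

\smallskip
\emph{Middle piece.} Here and in the first piece, $\tilde u=0$ and $\tilde m=m^0$. Let $\hat\xi=\xi/|\xi|$. For $\eta>0$ and $x\in\R^N_0$, define
\[
\Phi(x)=\ip{\hat\xi}{x}-(1-\eta)|x|+\eta|x|^2,\qquad \Psi(x)=\Phi(x)+\eta|x|^2,
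\]
so that $\Psi(x)=\ip{x}{\nabla\Phi(x)}$ for $x\ne0$. Let $D=\{x\in\R^N_0:|x|\le|\xi|,\ \Phi(x)\ge0\}$. Since $|\xi|\le2$, the points of $D$ satisfy $\ip{\hat\xi}{x}\ge(1-3\eta)|x|$. We can therefore fix $\eta$ so small that $m^0+D\subset\Po$ and that every $x\in D$ of norm $|\xi|$ satisfies $|x-\xi|\le r$.

The masses are bounded below on the compact set $m^0+D$, so $|h|\le C_0\cK\le C_0\ip{u}{b}$ there, for every $u$. Consequently
\begin{equation}\label{eq:slow}
\Gamma\big((u,m^0+x),(0,m^0)\big)\le(1+C_0|x|)\,\ip{u}{b(u,m^0+x)},\qquad x\in D .
\end{equation}
Let $W(s)=s\exp(2C_0\sqrt{s/\eta})$, and fix $\varepsilon>0$ with $\varepsilon\max_DW(\Phi)\le E_0$. On $\{\Phi>0\}$ we use the smooth feedback
\[
u=U(x)=\varepsilon\,W(\Phi(x))\,\frac{\nabla\Phi(x)}{\Psi(x)},\qquad \dot x=b(U(x),m^0+x).
\]
The vector $U(x)$ is a non-zero element of $\R^N_0$. Along a trajectory,
\[
E=\varepsilon W(\Phi),\qquad \ip{u}{b}=E\,\dot\Phi/\Psi ,
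\]
and $\dot\Phi>0$ by \eqref{eq:pos}. As long as $x\in D$, the bound \eqref{eq:slow} and the inequalities $\Psi\ge\Phi$ and $\Psi\ge2|x|\sqrt{\eta\Phi}$ give
\[
\Gamma\le E\,\dot\Phi\Big(\frac1\Phi+\frac{C_0}{2\sqrt{\eta\Phi}}\Big)
<E\,\dot\Phi\Big(\frac1\Phi+\frac{C_0}{\sqrt{\eta\Phi}}\Big)=\dot E ,
\]
which is condition (b).

Start from any $x_1$ with $\Phi(x_1)>0$ and $|x_1|<|\xi|$. On the compact set $D\cap\{\Phi\ge\Phi(x_1)\}$, $\Phi$ is bounded and $\dot\Phi$ has a positive lower bound. The trajectory must then reach $|x|=|\xi|$ in finite time. At the first such time, $|m-\mu^*|\le r$ and $E\le E_0$. We switch from $(u,\tilde u)$ to $(u^\sharp,\tilde u^*)$ and run the last piece. By \eqref{eq:landing}, $E$ jumps upward at the switch and is negative at the end.

\smallskip
\emph{First piece.} By \eqref{eq:pos} and convexity, $\cK(\cdot,m^0)$ is coercive on $\R^N_0$. Let $u^0$ minimize it on $\{u\in\R^N_0:\ip{\hat\xi}{u}=\varepsilon\eta/2\}$. Then $b(u^0,m^0)=\delta\hat\xi$ for some $\delta$, which is positive by \eqref{eq:pos}. Solve \eqref{eq:mfg} forward from $(u^0,m^0)$ with $f=m^0-\mu$. We have $w=x$ and, as $t\to0$,
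\[
x=\delta t\,\hat\xi+o(t),\qquad \Phi(x)=\eta\delta t+o(t),\qquad E=\tfrac12\varepsilon\eta\delta t+o(t).
\]
For small $t_1>0$, $x$ does not vanish on $(0,t_1]$, and $x_1=x(t_1)$ satisfies $|x_1|<|\xi|$, $\Phi(x_1)>0$ and $E(t_1)<\varepsilon W(\Phi(x_1))$. Switching to the middle piece at time $t_1$ makes $E$ jump upward. All the hypotheses of Lemma \ref{lem:fit} are now met.
\end{proof}

\begin{Remark}\label{rem:two}
If $N=2$, then $E=0$ means that $\mu=\tilde\mu$ or that $u-\tilde u$ is constant. So (U) holds if and only if $\cH(i,p,\mu)$ is nonincreasing in $\mu_i$ for $i=1,2$. There is no bound on the strength of the congestion.
\end{Remark}

\section{Rigidity result}

We now suppose that the cost is a sum over edges, so that the Hamiltonian is \emph{additive}:
\[
\cH(i,p,\mu)=\sum_{j\in\cV(i)}H_{ij}(p_j,\mu),\qquad H_{ij}(p,\mu)=0\ \text{ for }p\le0 .
\]
We set $H_{ij}=0$ when $j\ne i$ and there is no edge from $i$ to $j$. With $\psi_{ij}=\phi_j-\phi_i$, differentiation gives
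\begin{equation}\label{eq:M}
M(z;\phi,\xi)=\sum_{i\ne j}\Big[-\xi_i\,\partial_\xi H_{ij}+\mu_i\psi_{ij}\,\partial_\xi\partial_pH_{ij}+\mu_i\psi_{ij}^2\,\partial_p^2H_{ij}\Big]
\end{equation}
wherever the rates are $C^1$, the function $H_{ij}$ being evaluated at $(u_j-u_i,\mu)$.

A function of $\mu$ is called \emph{$(k,l)$-invariant} if it takes the same value at any two points of $\Po$ whose difference is a multiple of $e_k-e_l$. The source of rigidity is the following fact: moving mass between two nodes that nobody wants to leave cannot change the Hamiltonian of any player.

\begin{Lemma}[Two resting nodes]\label{lem:rest}
Assume \eqref{eq:C}. Let $u\in\R^N$ and $k\ne l$ be such that $u_j\le u_k$ for $j\in\cV(k)$ and $u_j\le u_l$ for $j\in\cV(l)$. Then $h(u,\cdot)$ is $(k,l)$-invariant.
\end{Lemma}

\begin{proof}
By (H2), $h_k(u,\cdot)=h_l(u,\cdot)=0$. Let $\mu$ and $\mu'=\mu+s(e_k-e_l)$ belong to $\Po$, and let $\zeta\in\R^N_0$. For small $t$ of either sign, \eqref{eq:C} applies to $(u,\mu'+t\zeta)$ and $(u,\mu)$ and gives
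\[
-t\,\ip{\zeta}{h(u,\mu'+t\zeta)-h(u,\mu)}\ge0 .
\]
Hence $h(u,\mu')-h(u,\mu)$ is orthogonal to $\R^N_0$. It is a constant vector, and its $k$-th entry is zero.
\end{proof}

\begin{Theorem}[Rigidity]\label{thm:rigidity}
Let $\cG$ be strongly connected with $N\ge3$, and let $\cH$ be an additive Hamiltonian that satisfies (H1), (H2) and (U). If $N\ge4$, there are functions $A_{ij}$ and $B_i$ such that
\begin{equation}\label{eq:affine}
H_{ij}(p,\mu)=A_{ij}(p,\mu_i)+B_i(p,\mu_i)\,\mu_j\qquad\text{for all }j\ne i .
\end{equation}
Moreover, congestion is local at $i$ in each of the following cases:
\begin{itemize}
\item[(a)] there are distinct nodes $l$ and $k$, with $k\neq i$, and no edge from $l$ to $k$;
\item[(b)] all the rates $\partial_pH_{jk}$ are $C^1$ on $\R\times\Po$;
\item[(c)] $N\ge4$, and all the $H_{jk}$ and $\partial_pH_{jk}$ extend continuously to $\R\times\PN$.
\end{itemize}
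In particular, congestion is local at every node of an undirected graph that is not complete.
\end{Theorem}

\begin{proof}
Condition \eqref{eq:C} holds by Theorem \ref{thm:criterion}. Let $i,k,l$ be distinct and $p>0$. Lemma \ref{lem:rest} with $u=p(e_k+e_l)$ shows that
\begin{equation}\label{eq:pair}
H_{ik}(p,\cdot)+H_{il}(p,\cdot)\ \text{ is $(k,l)$-invariant.}
\end{equation}
If $j$ is a fourth node, we apply the lemma with $u=p(e_j+e_k+e_l)$ and subtract, to find that $H_{ij}(p,\cdot)$ is $(k,l)$-invariant. The vectors $e_k-e_l$ with $k,l\notin\{i,j\}$ span the directions of the convex slices of $\Po$ on which $\mu_i$ and $\mu_j$ are fixed. So $H_{ij}$ depends only on $p$, $\mu_i$ and $\mu_j$.

Let $N\ge4$. Fix $p$ and $\mu_i=y$, and write $H_{ij}=\varphi_j(\mu_j)$, with $\varphi_j$ locally Lipschitz on $(0,1-y)$. By \eqref{eq:pair}, $\varphi_k'(a)=\varphi_l'(c)$ whenever $a+c<1-y$ and both derivatives exist. Any two values of $a$ can be compared with the same small $c$. All the $\varphi_j$ are therefore affine, with a common slope, which proves \eqref{eq:affine}.

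To obtain locality at $i$, it suffices to find distinct nodes $k,l\ne i$ such that $H_{ik}(p,\cdot)$ is $(k,l)$-invariant for all $p>0$. If $N\ge4$, this gives $B_i=0$. If $N=3$, it says that $H_{ik}$ depends on $\mu$ only through $\mu_i$, and then so does $H_{il}$, by \eqref{eq:pair}.

\smallskip
\emph{Case (a).} If the missing edge starts at $i$, then $H_{ik}=0$ is invariant. Otherwise Lemma \ref{lem:rest} applies to $u=pe_k$, for which $h_i=H_{ik}(p,\cdot)$.

\smallskip
\emph{Case (b).} Fix distinct $k,l\ne i$, and fix $\mu$ and $\mu'=\mu+s(e_k-e_l)$ in $\Po$. Let $\Delta(p)=H_{ik}(p,\mu')-H_{ik}(p,\mu)$. For $0<\delta<p$, take $u=pe_k+(p-\delta)e_l$. Then $h_k=0$. Also $h_l=H_{lk}(\delta,\cdot)=o(\delta^2)$ locally uniformly, because $\partial_p^2H_{lk}$ is continuous and vanishes for negative arguments. By \eqref{eq:pair},
\[
h_i(u,\mu')-h_i(u,\mu)=\Delta(p)-\Delta(p-\delta).
\]
For $c\in\R$ and small $\delta$, apply \eqref{eq:C} to $(u,\mu'+c\delta(e_i-e_k))$ and $(u,\mu)$. This yields
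\[
0\le-c\,\delta^2\Delta'(p)+Cc^2\delta^2+o(\delta^2),
\]
where $C$ comes from a local Lipschitz constant of $h_i$ and does not depend on $c$. Dividing by $\delta^2$, letting $\delta\to0$, and then taking $c$ small of either sign, we get $\Delta'(p)=0$. Since $\Delta(0)=0$, we have $\Delta=0$.

\smallskip
\emph{Case (c).} Condition \eqref{eq:C} and Lemma \ref{lem:rest} extend to $\PN$: it is enough to contract both distributions towards the barycentre by the same factor and to pass to the limit. The idea is to use an almost empty node to meet the constraint $E=0$ at negligible cost.

Take distinct $j,k,l\ne i$, $p>0$ and $y\in(0,1)$. Let $\tilde\mu\in\PN$ have $\tilde\mu_j=0$, $\tilde\mu_i=y$ and all its other entries positive. Fix $s\in(0,\tilde\mu_l)$. For $|\rho|<p$ and small $t\ge0$, set
\[
\tilde u=-pe_i-2pe_j,\qquad u^t=\tilde u-\rho e_j+\frac{t\rho}{s}e_k,\qquad \mu^t=\tilde\mu+s(e_k-e_l)+t(e_j-e_l).
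\]
The states $z^t=(u^t,\mu^t)$ and $\tilde z=(\tilde u,\tilde\mu)$ satisfy $E=0$. We have $h_k(\tilde z)=h_l(\tilde z)=0$. The values $h_k(z^t)$ and $h_l(z^t)$ are $o(t)$, because the rates are continuous and vanish for nonpositive arguments. Therefore
\[
0\le\Gamma(z^t,\tilde z)=-\rho\big(b_j(z^t)-b_j(\tilde z)\big)-t\big(h_j(z^t)-h_j(\tilde z)\big)+\frac{t\rho}{s}\big(b_k(z^t)-b_k(\tilde z)\big)+o(t).
\]
Let $\Lambda(\rho)=h_j(\tilde u-\rho e_j,\mu^0)$. This is a $C^1$ function, and $\Lambda(0)=h_j(\tilde z)$ by Lemma \ref{lem:rest}. No player jumps to $j$, so $b_j(\tilde z)=0$ and $b_j(z^t)=-t\Lambda'(\rho)+o(t)$. At $z^0$ and at $\tilde z$, no player leaves $k$ and the only flow into $k$ comes from $i$. By \eqref{eq:affine} and continuity, $b_k(z^0)-b_k(\tilde z)=ys\,\partial_pB_i(p,y)$. Dividing by $t$ and letting $t\to0$, we find
\[
0\le\rho\Lambda'(\rho)-\Lambda(\rho)+\Lambda(0)+\rho\,y\,\partial_pB_i(p,y)=\rho\,y\,\partial_pB_i(p,y)+o(\rho).
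\]
As $\rho$ has either sign, $\partial_pB_i(p,y)=0$. Since $B_i$ vanishes for $p\le0$, we conclude that $B_i=0$.
\end{proof}

With the smoothness assumed in \cite[Theorem 2]{G}, we can describe property (U) completely.

\begin{Corollary}[Converse to Gu\'eant's theorem]\label{cor:converse}
Let $\cG$ be strongly connected with $N\ge3$. Let $\cH$ be additive and satisfy (H1)--(H2), with rates $\partial_pH_{ij}$ of class $C^1$ on $\R\times\PN$. Then (U) holds if and only if, on every edge, $H_{ij}$ is a function of $p$ and $y=\mu_i$ alone and
\begin{equation}\label{eq:lions}
\begin{pmatrix}-\partial_yH_{ij}&\frac y2\,\partial_y\partial_pH_{ij}\\[2pt] \frac y2\,\partial_y\partial_pH_{ij}&y\,\partial_p^2H_{ij}\end{pmatrix}\ge0\qquad\text{on }\R\times(0,1).
\end{equation}
\end{Corollary}

\begin{proof}
If these conditions hold, every term in \eqref{eq:M} is nonnegative, and (U) follows. This is the situation covered by \cite{G}.

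Conversely, (U) implies locality by Theorem \ref{thm:rigidity}(b). It also implies $M\ge0$ when $\ip{\phi}{\xi}=0$, and by continuity this holds for all $\mu\in\PN$. Fix an edge from $i$ to $j$, a third node $l$, $p>0$, $y\in(0,1)$ and $X,\psi\in\R$. For $t\ne0$ take
\[
u=pe_j,\quad \mu=ye_i+(1-y)e_j,\quad \xi=X(e_i-e_j)+t(e_l-e_j),\quad \phi=-\psi e_i+\frac{X\psi}{t}e_l .
\]
Then $\ip{\phi}{\xi}=0$, and only edges ending at $j$ contribute to \eqref{eq:M}. The edge from $i$ gives the quadratic form \eqref{eq:lions} at $(X,\psi)$. The edge from $l$ gives $-t^2\partial_yH_{lj}(p,0)$, and the others give zero. Letting $t\to0$ proves \eqref{eq:lions} for $p>0$. For $p\le0$ the matrix is zero.
\end{proof}

For instance, let $H_{ij}=(c+\mu_i)^{-\alpha}(c+\mu_j)^{-\beta}(p^+)^\gamma/\gamma$, with $c>0$ and $\gamma>2$. On every strongly connected graph with at least three nodes, (U) holds exactly when $\beta=0$ and $0\le\alpha\le4(1+c)(\gamma-1)/\gamma$. Remark \ref{rem:two} shows that the corollary is false for two nodes.

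\section{Uniqueness on complete graphs}

Theorem \ref{thm:rigidity} indicates where to look for non-local congestion with property (U). The graph should be complete, or nearly so. The rates should not be $C^1$, as happens for quadratic costs. The Hamiltonian should be singular at empty nodes and affine in the target mass. We therefore take $\cG$ complete and
\begin{equation}\label{eq:model}
H_{ij}(p,\mu)=\tfrac12\,\theta_{ij}(\mu)\,(p^+)^2,\qquad \theta_{ij}(\mu)=\sigma(\mu_i)-\beta\mu_j .
\end{equation}
We assume that $\sigma\in C^1((0,1])$ and that, for some $\alpha>0$, the function $\tau(y)=-y\sigma'(y)$ satisfies
\begin{equation}\label{eq:sigma}
\sigma(1)=1,\qquad \alpha\le\tau(y)\le\alpha\,\sigma(y)\quad\text{for }0<y\le1 .
\end{equation}
The two extreme cases are the logarithmic law $\sigma=1-\alpha\log y$, which is Greenberg's speed--density relation \cite{Gr}, and the power law $\sigma=y^{-\alpha}$ of \cite{Lions}. We take $\beta\ge0$ such that the mobilities are positive on $\Po$; then (H1) and (H2) hold. Since $\sigma(y)\ge1+\alpha(1-y)$, positivity is automatic for $\beta\le1+\alpha$.

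The proof of uniqueness comes down to an inequality in four variables.

\begin{Lemma}\label{lem:forms}
Let $0\le\beta\le1$, $\omega=2-\beta$ and $\nu=\beta/\omega$. For real numbers $\sigma,\tau,a$, define
\begin{align*}
R_{\sigma,\tau,a}(Y,Z,v)&=\tfrac12(\tau-\beta+\beta a)Y^2-\tau Yv+(\sigma-\beta a)v^2+\nu(Y-Z)v,\\
Q_{\sigma,\tau,a}(Z,\psi)&=\tfrac12\tau Z^2-(\tau-\beta a)Z\psi+(\sigma-\tfrac32\beta a)\psi^2 .
\end{align*}
If $a_1,a_2\ge0$, $a_1+a_2\le1$, $\sigma\ge\omega^{-1}+a_1+a_2$ and $1\le\tau\le\omega\sigma$, then for all $Y,Z,v,\psi$
\[
R_{\sigma,\tau,a_1}(Y,Z,v)+Q_{\sigma,\tau,a_2}(Z,\psi)\ge0 .
\]
\end{Lemma}

\begin{proof}
The sum is affine in $(\sigma,\tau,a_1,a_2)$, so we may assume that $\tau=1$ or $\tau=\omega\sigma$. With either substitution, $R$ and $Q$ are nondecreasing in $\sigma$, because $\frac\omega2Z^2-\omega Z\psi+\psi^2\ge0$. We may thus take $\sigma=\omega^{-1}+a_1+a_2$. The sum is then affine in $(a_1,a_2)$, and it remains to check the three vertices of the triangle.

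\smallskip
\emph{Vertex $(0,0)$.} Here $\sigma=\omega^{-1}$ and $\tau=1$; call the two forms $R_0$ and $Q_0$. Minimizing in $\psi$ gives $Q_0\ge\frac\beta4Z^2$. Minimizing in $v$, and using $0\le\nu\le1$ and $\omega(1-\nu)=2(1-\beta)$, gives
\[
R_0\ge\frac{1-\beta}2Y^2-\frac\omega4\big((1-\nu)Y+\nu Z\big)^2\ge\frac{1-\beta}2Y^2-\frac\omega4\big((1-\nu)Y^2+\nu Z^2\big)=-\frac\beta4Z^2 .
\]

\smallskip
\emph{Vertex $(0,1)$.} Here $\sigma=\omega^{-1}+1$ and $\tau\in\{1,1+\omega\}$. We have $R\ge R_0$, so it suffices to show that $Q\ge\frac\beta4Z^2$. This holds if
\[
(2\tau-\beta)\big(\omega^{-1}+1-\tfrac32\beta\big)-(\tau-\beta)^2\ge0 .
\]
The left side equals $\omega^2/2$ for $\tau=1$ and $\beta^2/2$ for $\tau=1+\omega$.

\smallskip
\emph{Vertex $(1,0)$.} Again $\sigma=\omega^{-1}+1$. If $\tau=1$, then $R=R_0+\frac\beta2Y^2+(1-\beta)v^2\ge R_0$ and $Q\ge Q_0$. If $\tau=1+\omega$, then $Q=\tau Q_0\ge\frac{\tau\beta}4Z^2$. Minimizing in $Y$ and $Z$, and using $\omega^{-1}=(1+\nu)/2$, we obtain
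\[
R+Q\ge\Big(\frac1\omega+1-\beta-\frac{(\tau-\nu)^2}{2\tau}-\frac{\nu}{\omega\tau}\Big)v^2=\frac\nu2\Big(1+\beta-\frac{2+\beta}{\omega\tau}\Big)v^2 .
\]
This is nonnegative because $\omega\tau\ge2$.
\end{proof}

\begin{Theorem}[Congestion at the target]\label{thm:complete}
Let $\cG$ be complete with $N\ge3$, and let the Hamiltonian be given by \eqref{eq:model}--\eqref{eq:sigma}, with $\beta\ge0$ and positive mobilities. Property (U) holds if
\begin{equation}\label{eq:region}
\beta\le\min\{\alpha,\ \alpha(2-\alpha)\}.
\end{equation}
Condition \eqref{eq:region} is also necessary for (U) if $\alpha\le1$, or if $N=3$, or if $y\sigma(y)\to0$ as $y\to0$.
\end{Theorem}

\begin{proof}
By symmetry we may label the nodes so that $u_1\ge\dots\ge u_N$. Write $\sigma_i=\sigma(\mu_i)$, $\tau_i=\tau(\mu_i)$ and
\[
r_i=u_1-u_i,\qquad X_i=\xi_i/\mu_i,\qquad Y_i=r_iX_i,\qquad Z_{ij}=(r_i-r_j)X_i\quad(i\ge j).
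\]
When the $u_i$ are distinct, \eqref{eq:M} becomes
\begin{equation}\label{eq:Mq}
\begin{split}
M={}&\sum_{i>j}\mu_i\Big[\frac{\tau_i}2Z_{ij}^2-\tau_iZ_{ij}\psi_{ij}+(\sigma_i-\beta\mu_j)\psi_{ij}^2\Big]\\
&+\frac\beta2\sum_{i>j}(r_i-r_j)^2\xi_i\xi_j-\beta\sum_{i>j}\mu_i(r_i-r_j)\psi_{ij}\xi_j .
\end{split}
\end{equation}
The formula remains valid in the presence of ties $u_i=u_j$, provided that $\psi_{ij}=0$ for each of them. This covers all but finitely many points of any segment in the direction $(\phi,\xi)$. By \eqref{eq:segment}, continuity in $u$ and Theorem \ref{thm:criterion}, (U) is therefore equivalent to the following statement: the right side of \eqref{eq:Mq}, which we still call $M$, is nonnegative for all $0=r_1\le\dots\le r_N$, $\mu\in\Po$, $\xi\in\R^N_0$ and $\phi$ with $\ip{\phi}{\xi}=0$.

\medskip
\emph{Sufficiency.} We divide $\sigma$, $\tau$ and $\beta$ by $\alpha$ and keep the same names; this divides $M$ by $\alpha$. With $\omega=2-\beta$, conditions \eqref{eq:sigma} and \eqref{eq:region} now give
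\[
0\le\beta\le1,\qquad 1\le\tau\le\omega\sigma,\qquad \sigma(y)\ge\omega^{-1}+1-y .
\]
We rewrite the last two sums of \eqref{eq:Mq}. Since $\sum_i\xi_i=0$ and $\sum_i\mu_i=1$,
\[
\sum_{i>j}(r_i-r_j)^2\xi_i\xi_j=-\Big(\sum_i\mu_iY_i\Big)^2=\sum_{i>j}\mu_i\mu_j(Y_i-Y_j)^2-\sum_i\mu_iY_i^2 .
\]
The constraint $\ip{\phi}{\xi}=0$ means that $\sum_j\psi_{ij}\xi_j=0$ for every $i$. Since $(r_i-r_j)^+=r_i-\min(r_i,r_j)$, it follows that
\begin{align*}
-\sum_{i>j}\mu_i(r_i-r_j)\psi_{ij}\xi_j&=\sum_{i,j}\mu_i\min(r_i,r_j)\psi_{ij}\xi_j=\sum_{i>j}\mu_i\mu_j\,r_j\psi_{ij}(X_j-X_i)\\
&=\sum_{i>j}\mu_i\mu_j\,\psi_{ij}(Y_j-Y_i+Z_{ij}).
\end{align*}
The second line of \eqref{eq:Mq} is thus equal to
\[
\beta\sum_{i>j}\mu_i\mu_j\Big[\frac12(Y_i-Y_j)^2-\psi_{ij}(Y_i-Y_j)+\psi_{ij}Z_{ij}\Big]-\frac\beta2\sum_{i\ge2}\mu_iY_i^2 .
\]
For $j=1$ the bracket equals $\frac12Y_i^2$, because $Y_1=0$ and $Z_{i1}=Y_i$. For $j\ge2$ it is at least $\psi_{ij}Z_{ij}-\frac12\psi_{ij}^2$. We use the constraint once more, in the form
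\[
\sum_{i\ge2}\mu_i(Y_i-Z_{i2})\psi_{i1}=r_2\sum_i\xi_i\psi_{i1}=0 .
\]
Adding $\nu=\beta/\omega$ times this identity, we arrive at
\[
M\ge\sum_{i\ge2}\mu_i\Big[R_{\sigma_i,\tau_i,\mu_1}(Y_i,Z_{i2},\psi_{i1})+\sum_{2\le j<i}Q_{\sigma_i,\tau_i,\mu_j}(Z_{ij},\psi_{ij})\Big].
\]
We now apply Lemma \ref{lem:forms}, recalling that $\sigma_i\ge\omega^{-1}+\sum_{j\ne i}\mu_j$.
\begin{itemize}
\item For $i=2$ we have $Z_{22}=0$, and the term $R$ is nonnegative: take $(a_1,a_2)=(\mu_1,0)$ and $Z=\psi=0$.
\item For $i\ge3$, the sum of $R$ and of the term $j=2$ is nonnegative: take $(a_1,a_2)=(\mu_1,\mu_2)$.
\item Each term with $j\ge3$ is nonnegative: take $(a_1,a_2)=(0,\mu_j)$ and $Y=v=0$.
\end{itemize}
Hence $M\ge0$.

\medskip
\emph{Necessity.} We return to the original $\sigma$, $\tau$ and $\beta$, and note that $\tau(1)=-\sigma'(1)=\alpha$. For $r=(0,1,\dots,1)$, $\phi=0$ and $\xi=e_2-e_1$, we have $M=\frac12(-\sigma'(\mu_2)-\beta)$. Letting $\mu_2\to1$, we see that (U) implies $\beta\le\alpha$. This is \eqref{eq:region} when $\alpha\le1$.

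Next take $r=(0,0,1,\dots,1)$ and, for $L\ge1$,
\[
\xi=e_3-e_1+L(e_2-e_1),\qquad \phi=\frac\alpha2\Big(\frac1Le_2-e_3\Big),
\]
so that $\ip{\phi}{\xi}=0$. Let $L\to\infty$ with $\mu$ fixed. The terms of \eqref{eq:Mq} with $i=2$ tend to zero. For each $i\ge4$, the terms add up to $O(\mu_i\sigma_i)$, uniformly in $L$. The sum of the terms with $i=3$ tends to
\[
\frac{\tau_3}{\mu_3}-\alpha\tau_3+\frac{\alpha^2}4\mu_3(\theta_{31}+\theta_{32})-\frac\beta2 .
\]
Now let $\mu_3\to1$. If $N=3$ or $y\sigma(y)\to0$, the terms with $i\ge4$ disappear, and (U) gives $\alpha-\frac{\alpha^2}2-\frac\beta2\ge0$. This is $\beta\le\alpha(2-\alpha)$.
\end{proof}

\begin{Remark}
As soon as $\beta>0$, these Hamiltonians are not monotone. For $r=(0,0,1,\dots,1)$, $\phi=e_2$ and $\xi=L(e_2-e_1)$, formula \eqref{eq:Mq} gives $M=O(1)-\beta L\sum_{i\ge3}\mu_i$. This is negative for large $L$, and it stays negative when the ties are slightly broken. Since $M$ is homogeneous of degree two in $(u,\phi)$, no Lipschitz payoff $f$ can make the right side of \eqref{eq:LL} nonnegative for all pairs of states.
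\end{Remark}

We make no claim about the existence of positive solutions for the power law. The logarithmic singularity is weak enough to keep every node occupied, and it gives a well-posed game.

\begin{Corollary}[Logarithmic mobility]
On a complete graph with $N\ge3$ nodes, consider the quadratic cost with mobilities $\theta_{ij}=1-\alpha\log\mu_i-\beta\mu_j$, where $\alpha>0$, $\beta\ge0$ and $\theta_{ij}>0$ on $\Po$. The $\cG$-MFG equations have exactly one solution for all monotone data if and only if $\beta\le\min\{\alpha,\alpha(2-\alpha)\}$.
\end{Corollary}

\begin{proof}
By Theorem \ref{thm:complete}, only existence under \eqref{eq:region} remains to be proved. For $0<\varepsilon<1/e$, replace $\log\mu_i$ by $\log\max(\mu_i,\varepsilon)$. Since $\beta\le\alpha$, the new mobilities are continuous and at least $1$ on $\PN$.

By \cite[Theorem 1 and Remarks 1--2]{G}, a $C^1$ solution with $m$ in $\PN$ exists whenever the payoffs are continuous and the cost is continuous, strictly convex in $\lambda$, and superlinear in $\lambda$ uniformly in $\mu$. This applies to the truncated game. Since $\cH(i,0,\mu)=0$, the comparison principle \cite[Lemma 1]{G} gives $|u_i|\le\|g\|_\infty+T\|f\|_\infty$. Hence $\dot m_i\ge-Cm_i(1-\log m_i)$, with $C$ independent of $\varepsilon$, and
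\[
1-\log m_i(t)\le e^{CT}(1-\log m_i^0).
\]
For small $\varepsilon$ the truncation is never active, and $(u,m)$ solves the original equations.
\end{proof}

\end{document}
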